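# The Computational Complexity of Honest Hangman

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hangman is often played with a phrase: the setter picks several words from a dictionary, announces their lengths, and keeps them fixed while the guesser asks for letters. Given an explicit dictionary and the lengths, we show that deciding whether the guesser can win with probability greater than $1/2$ is EXPTIME-complete. This holds with 26 letters and six lives, where no game lasts more than 26 turns. With an inverse polynomial gap around the threshold, the problem is PSPACE-complete. On the same inputs, Evil Hangman, in which the setter may change the secret, is solvable in polynomial time. For phrases over 26 letters, the honest game is therefore unconditionally harder than the evil one. We also give a fixed regular language for which the honest game is 2-EXPTIME-complete when the only input is the word length in binary, and we show that it is undecidable whether a given regular language favors the guesser at every available length.

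## 1 Introduction

In Hangman, a *setter* (she) hides a secret and a *guesser* (he) asks for one letter per turn. A guess uncovers all the occurrences of its letter, and it *fails* if there are none. The guesser wins if he uncovers the secret with at most $d$ failures. The usual drawing gives him six lives, which corresponds to $d=5$. When the secret is a phrase, the blanks show the length of each word.

Barbay and Subercaseaux [1] studied Evil Hangman, where the setter may replace the secret by any other one that agrees with her past replies. They proved it coNP-hard for four-letter words over an unbounded alphabet, and gave stronger hardness results for languages defined by linear bounded automata and Turing machines. Lokshtanov and Subercaseaux [12] later proved that Wordle is NP-hard, but polynomial over any fixed alphabet. These results concern a guesser who must win with certainty. In ordinary Hangman the setter commits to her secret, both players randomize, and optimal play is measured by a winning probability.

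This leaves a basic question: **how hard is it to play Hangman optimally when nobody cheats?** One might expect it to be easy. The setter makes a single choice, and a fixed alphabet bounds the number of turns. The classical EXPTIME-complete games, such as generalized chess, need exponentially long plays [8].

We define both games in Section 2. As a first result, we solve Evil Hangman on phrases in polynomial time over every fixed alphabet (Section 3). Our main result is that the honest game on phrases is EXPTIME-complete for every fixed $d\ge2$ and every fixed alphabet of at least $2d+12$ letters (Section 4). By the time hierarchy theorem, it has no polynomial time algorithm. The hardness persists with an exponentially small gap around the threshold $1/2$, and the problem is PSPACE-complete with an inverse polynomial gap. The same construction gives 2-EXPTIME-completeness and undecidability results for regular languages, again for questions whose evil versions are much easier (Section 5). We list what remains open in Section 6.

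The closest earlier results concern abstract games. Feigenbaum, Koller and Shor [4] showed that the exact value of a zero-sum game with payoffs given by a circuit is EXPTIME-hard to compute (see also [5]). Feige and Kilian [3] characterized EXPTIME by refereed games with private messages and polynomially many rounds. Ito, Kobayashi and Watrous [9] proved that deciding whether two provers have a perfect no-signaling strategy is EXPTIME-complete, and our setter faces a no-signaling condition of a similar kind. In those works the reduction designs a referee. In Hangman the rules are fixed, and no rule relates one word of the phrase to another, so all coordination between words has to be enforced through the few letters that they share.

Both players are assumed to know the dictionary.

## 2 Preliminaries

We describe the honest game (Section 2.1), the evil one (Section 2.2), and the known tools for evaluating honest play (Section 2.3).

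### 2.1 Hangman

Let $\Sigma$ be an alphabet of size $\sigma$, and let $L\subseteq\Sigma^k$ be a nonempty set of possible secrets. The setter fixes $w\in L$. On each turn the guesser names a new letter and learns its positions in $w$. It is convenient to let play continue until $w$ is completely uncovered. The guesser wins if at most $d$ guesses have failed by then.

A *phrase instance* consists of a dictionary $D\subseteq\Sigma^+$, given as an explicit list, and a sequence $k_1,\dots,k_n$ of lengths that occur in $D$. Its set of secrets is the concatenation

$$L=(D\cap\Sigma^{k_1})(D\cap\Sigma^{k_2})\cdots(D\cap\Sigma^{k_n}).$$

We write $N$ for the size of the instance. For a predicate $P$, the bracket $[P]$ equals $1$ if $P$ holds and $0$ otherwise.

### 2.2 Evil Hangman

An evil setter does not fix a secret. She may give any replies, provided that some member of $L$ agrees with all of them. She *wins* the instance if she can force more than $d$ failures against every guesser.

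### 2.3 Evaluation of honest strategies

The *value* of the honest game is

$$\operatorname{val}(L,d)=\max_{G}\ \min_{w\in L}\ \Pr[G\text{ wins on }w],$$

where $G$ ranges over randomized guessers. By the minimax theorem, the setter has a distribution on $L$ that holds every guesser to this probability. Our upper bounds use two known results.

- **Koller and Megiddo [10].** The value of a two-player zero-sum game with perfect recall can be computed in time polynomial in the size of its game tree. Over a fixed alphabet, $\operatorname{val}(L,d)$ is thus computable in time polynomial in $|L|$ and $k$.

- **Gutoski and Wu [7].** Suppose a polynomial time referee interacts privately with one player, then with the other, and then names the winner. Distinguishing two values of this game that are an inverse polynomial apart is in PSPACE. Hangman on phrases has this form: the referee receives and checks the secret, and then answers the guesses.

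## 3 The efficient cheater

A phrase instance can have exponentially many secrets. Over a fixed alphabet, this causes the evil setter no difficulty.

**Theorem 1.** *There is a computable function $f$ such that, given a phrase instance and $d$, one can decide in time $f(\sigma)\,N^{O(1)}$ whether the evil setter wins.*

*Proof.* Let the guesser go through the whole alphabet, so that his guesses form an ordering $\pi$ of $\Sigma$. The failures that count are the absent letters that precede some present letter in $\pi$.

The *profile* of a setter's strategy maps each ordering $\pi$ to the set of letters of the secret that is finally uncovered. There are at most $2^{\sigma\cdot\sigma!}$ profiles, and the profile determines whether the strategy wins.

Replies are consistent with a phrase exactly when they are consistent word by word. Hence a strategy for the phrase is a tuple of strategies for its words, and its profile is the pointwise union of theirs. Given the achievable profiles of each word, we obtain those of the phrase by adding one word at a time.

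Now consider a single word length. For a sequence $\tau$ of distinct letters, partition the words of that length into classes according to the positions of the letters of $\tau$. For each class $C$, let $P(\tau,C)$ be the set of profiles achievable from that situation, restricted to orderings that extend $\tau$.

If $|\tau|=\sigma$, then $C$ is a single word and $P(\tau,C)$ is immediate. Otherwise, an element of $P(\tau,C)$ is obtained by choosing, independently for each letter $x\notin\tau$, an element of

$$\bigcup_{C'\subseteq C}P(\tau x,C'),$$

where $C'$ ranges over the classes for $\tau x$. Each $\tau$ has at most $|D|$ classes, so this recursion can be evaluated within the stated time. ∎

## 4 Hardness of Playing Honestly

From now on we fix $d\ge2$ and an alphabet with $\sigma\ge 2d+12$. The 26 Latin letters suffice for $2\le d\le7$.

> **Honest Hangman.** Given a phrase instance with set of secrets $L$, decide whether $\operatorname{val}(L,d)>1/2$.

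The core of our reduction uses three groups of three letters. A careful setter leaves one letter of each group out of the phrase. The guesser has to take two risks on these groups, and each fails with probability $1/3$ if he knows nothing. However, the first group that he tries displays a long message, with one piece in each word. The game is even only if this message says nothing about the letters missing from the other groups. We design the dictionary so that the setter can achieve this exactly when a given system of automata can be kept running forever.

**Theorem 2.** *Fix $d\ge2$ and an alphabet of at least $2d+12$ letters.*

1. *Honest Hangman is EXPTIME-complete, even under the promise that the value is at most $1/2$ or at least $1/2+2^{-N}$.*
2. *It is PSPACE-complete under the promise that the value is at most $1/2$ or at least $1/2+1/N$.*

*Proof.* Both upper bounds follow from Section 2.3, as $|L|\le|D|^n$. For hardness, let $A$ be a language in EXPTIME or in PSPACE, and let $w$ be an input.

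- Lemma 5 builds in polynomial time a system of automata that is *safe* if $w\in A$ and *$H$-doomed* otherwise. Here $H=2^{\mathrm{poly}(|w|)}$ for EXPTIME, and $H=\mathrm{poly}(|w|)$ for PSPACE.
- Definition 8 turns the system into a phrase instance in polynomial time.
- Lemma 9 shows that a safe system gives value at most $1/2$.
- Lemma 10 shows that an $H$-doomed system gives value at least $1/2+1/(4860\,dH)$.

Adding to the dictionary a long word of an unused length increases $N$ without changing the game. Polynomial padding thus makes the gap at least $2^{-N}$ in the first case and at least $1/N$ in the second. Both classes are closed under complement, so the theorem follows. ∎

We begin with the problem that we reduce from.

**Definition 3 (System of automata).** A *system* consists of finite nonempty sets $Q_1,\dots,Q_n$ and partial maps $\delta_j:Q_j\times\{\pm1\}^2\rightharpoonup Q_j$, given by tables. A *global state* is a tuple $s=(q_1,\dots,q_n)$. In each step, a controller who sees the entire past chooses a sign $a$. Then a fair coin gives a sign $b$, and the system moves to

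$$\delta(s,a,b)=\big(\delta_1(q_1,a,b),\dots,\delta_n(q_n,a,b)\big).$$

It *crashes* if some component is undefined.

- The system is *safe* if there are a nonempty set $W$ of global states and a choice of signs $a(s)$ such that $\delta(s,a(s),b)\in W$ for all $s\in W$ and both $b$.
- It is *$H$-doomed* if, from every global state and for every controller, the expected number of steps up to and including the crash is at most $H$. In particular, $H\ge1$.

To obtain hard systems with a good bound $H$, we use interactive proofs. By a *proof system* we mean a public-coin interactive proof with perfect completeness and soundness error at most $1/2$.

**Theorem 4 (Lund et al. [13], Shamir [15]; Goldwasser, Kalai and Rothblum [6]).** *Every language in PSPACE has a proof system with a polynomial time verifier. Every language in P has a proof system whose verifier uses polynomial time and logarithmic space.*

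By padding, the second statement gives every language in EXPTIME a proof system whose verifier uses polynomial space and time $2^{\mathrm{poly}}$. The next lemma simulates such verifiers, using Kozen's idea of one automaton per tape cell [11].

**Lemma 5.** *Let $A$ have a proof system whose verifier uses polynomial space and time $T$, where $T=p(|w|)$ or $T=2^{p(|w|)}$ for a polynomial $p$. From $w$ one can compute in polynomial time a system that is safe if $w\in A$, and $H$-doomed with $H=T^2\,\mathrm{poly}(|w|)$ otherwise.*

*Proof.* After a polynomial slowdown, which we absorb into $T$, the verifier is a one-tape machine on $t=\mathrm{poly}(|w|)$ cells. In each move it receives a bit from the prover and then tosses a public coin. It may ignore either one. After accepting, it idles forever.

A *record* lists a control state, a head position, a scanned symbol and a prover's bit. Encode records by $\ell=O(\log t)$ signs. One move of the verifier takes $\ell$ steps of the system: the controller spells a record, and the last of the $\ell$ coins is the verifier's coin.

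One automaton stores the control state and the head position, and $t$ others store one cell each. Every automaton also stores the part of the current record read so far. When the record is complete, an automaton crashes if the record is malformed or contradicts what it stores. Otherwise it updates its contents according to the verifier's move. The first automaton also crashes if the verifier rejects.

Starting from the initial configuration on $w$, a controller can now avoid crashing with certainty if $w\in A$. If $w\notin A$, every controller crashes within $\ell T$ steps with probability at least $1/2$.

To handle all other starting states, we add resets. Let $R=\lceil\log_2(4\ell T)\rceil$. Each automaton gets a counter, which is cleared by a coin $-1$ and incremented by a coin $+1$. When its counter would reach $R$, the automaton skips its usual transition and returns to its initial state, with counter zero. Each automaton still has polynomially many states.

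If $w\in A$, the controller follows the honest prover and starts over at each reset. So the set of global states from which crashing can be avoided with certainty is nonempty, and this set witnesses safety.

If $w\notin A$, start from any global state. With probability $2^{-R-1}$, the next coins are one $-1$ followed by $R$ copies of $+1$. The system has then either crashed or reached its initial global state. From there, a reset occurs within $\ell T$ steps with probability at most $\ell T2^{-R}\le1/4$. A crash therefore occurs within those steps with probability at least $1/4$.

Every period of $R+1+\ell T$ steps thus contains a crash with probability at least $2^{-R-3}$. We can take $H=2^{R+3}(R+1+\ell T)=O(\ell^2T^2)$. ∎

We now encode a system as a dictionary. Choose disjoint groups of letters $\Gamma_i=\{x_{i,c}:c\in\mathbb Z_3\}$ for $i=1,2,3,4$, and a fifth group $\Gamma_5$ of $2d$ letters.

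**Definition 6 (Block).** For $i\le4$, a *key* $\kappa\in\mathbb Z_3$ and a possibly empty bit string $u$, the *block* $\langle u\rangle_{i,\kappa}$ is the string $01u$ with every $0$ replaced by $x_{i,\kappa+1}$ and every $1$ replaced by $x_{i,\kappa+2}$.

For example, if the letters of a group are `A`, `B`, `C`, then $u=110$ is written `BCCCB` with key $0$ and `CAAAC` with key $1$. The key names the one letter of the group that the block omits.

In our secrets, the letters of $\Gamma_1,\dots,\Gamma_4$ occur only in blocks, and the announced lengths determine where the blocks are.

**Lemma 7.** *The guess $x_{i,c}$ fails exactly when all the blocks of $\Gamma_i$ have key $c$. After any one guess from $\Gamma_i$, the guesser can uncover all these blocks without another failure.*

*Proof.* A block with key $c-1$ has $x_{i,c}$ in its first position. A block with key $c-2$ has it in its second position, and a block with key $c$ does not contain it. One guess therefore reveals every key, and with them exactly which letters of $\Gamma_i$ occur. ∎

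We call this procedure *opening* $\Gamma_i$ with $x_{i,c}$.

**Definition 8 (Phrase instance encoding a system).** For each automaton $j$, encode the triples $m=(q,a,b)\in Q_j\times\{\pm1\}^2$ as bit strings of a common length $r_j$. Pad the encodings so that $r_1,\dots,r_n$ are distinct. The dictionary contains all the words

$$\langle m\rangle_{1,\kappa_1}\ \langle m'\rangle_{2,\kappa_2}\ \langle\,\rangle_{3,\kappa_3},\qquad \kappa_3=a\kappa_1+b\kappa_2\pmod 3,$$

in which $\kappa_1,\kappa_2\in\mathbb Z_3$, $m=(q,a,b)$, and

$$m'=\begin{cases}(\delta_j(q,a,b),a',b')\text{ for any signs }a',b'&\text{if }(\kappa_1,\kappa_2)=(0,0),\\ (q,a,-b)&\text{if }(\kappa_1,\kappa_2)=(1,0),\\ (q,a,b)&\text{otherwise.}\end{cases}$$

The first case gives no word when $\delta_j(q,a,b)$ is undefined. The dictionary also contains the three two-letter words $\langle\,\rangle_{4,\kappa}$, and the $2d$ letters of $\Gamma_5$ as one-letter words. The announced lengths are $2r_1+6,\dots,2r_n+6,\ 2,\ 1$.

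If $a',b'$ denote the signs of $m'$, then in all three cases

$$\kappa_3=a\kappa_1+b\kappa_2=a'\kappa_1+b'\kappa_2. \tag{1}$$

The last two words of the phrase serve only to put the threshold at $1/2$, through the following identity. Let $X$ take values in $\{0,1,2,3\}$, and let $U$ be independent of $X$ and uniform on $\{0,\dots,2d-1\}$. Since $0\le d+1-X\le2d$,

$$\Pr[X+U\le d]=\frac{d+1-\mathbb E X}{2d}=\frac12+\frac{1-\mathbb E X}{2d}. \tag{2}$$

The two directions of the reduction use the two sides of the linear programming duality for Markov decision processes [14]. The setter uses a stationary distribution, and the guesser uses a potential function.

**Lemma 9.** *If the system is safe, its phrase instance has value at most $1/2$.*

*Proof.* Let $W$ and $a(\cdot)$ witness safety. With $b$ a fair sign, $s\mapsto\delta(s,a(s),b)$ is a Markov chain on the finite set $W$. Let $\mu$ be a stationary distribution. Let $\nu$ be the law of $(s,a(s),b)$, where $s\sim\mu$ and $b$ is an independent fair sign.

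The setter draws $(\kappa_1,\kappa_2)$ uniformly, and independently draws $\mathbf m=(s,a,b)\sim\nu$. She defines $\mathbf m'$ as follows.

- For keys $(0,0)$, she sets $\mathbf m'=(s',a(s'),b')$, where $s'=\delta(s,a,b)$ and $b'$ is a fresh fair sign.
- For keys $(1,0)$, she sets $\mathbf m'=(s,a,-b)$.
- Otherwise, she sets $\mathbf m'=\mathbf m$.

Her $j$-th word uses these keys and signs, and the $j$-th components of the two global states. All $n$ words then share the same $\kappa_3$. She chooses the last two words uniformly and independently of everything else.

The replies to letters of $\Gamma_1,\Gamma_2,\Gamma_3$ are determined, respectively, by

$$V_1=(\kappa_1,\mathbf m),\qquad V_2=(\kappa_2,\mathbf m'),\qquad V_3=\kappa_3.$$

We claim that $\kappa_{i'}$ is uniform given $V_i$, for all distinct $i,i'\in\{1,2,3\}$.

Given $V_1$, the key $\kappa_2$ is uniform. So is $\kappa_3$, by (1) and $b\ne0$. Next, $\mathbf m'$ has law $\nu$ for every value of $(\kappa_1,\kappa_2)$. This follows from stationarity in the first case, and from the fairness of $b$ in the second. Given $V_2$, the key $\kappa_1$ is therefore uniform. So is $\kappa_3$, by (1) and $a'\ne0$. These facts also show that $(\kappa_1,\kappa_3)$ and $(\kappa_2,\kappa_3)$ are uniform pairs, which proves the claim for $V_3$.

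Fix a deterministic guesser, and consider three guesses that he must make:

1. his first guess in $\Gamma_1\cup\Gamma_2\cup\Gamma_3$;
2. his first guess in a second one of these three groups;
3. his first guess in $\Gamma_4$.

Each fails with probability $1/3$ conditioned on the entire preceding play. For the second, this is the claim above. Likewise, if his first $h-1$ guesses in $\Gamma_5$ have failed, the $h$-th succeeds with conditional probability $1/(2d-h+1)$.

These trials form a fixed finite list, and each has a fixed conditional law whenever it is performed. Complete the unperformed ones with fresh coins. By induction on the number of remaining trials, every list of outcomes has the product of the individual probabilities, whatever order the guesser chooses.

The number of failures is thus at least $X+U$, where $X\sim\mathrm{Bin}(3,1/3)$ and $U$ is independent and uniform on $\{0,\dots,2d-1\}$. By (2), the guesser wins with probability at most $1/2$. ∎

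In the other direction, the guesser must do well on every phrase, including phrases whose words use unrelated keys and signs.

**Lemma 10.** *If the system is $H$-doomed, its phrase instance has value at least $1/2+1/(4860\,dH)$.*

*Proof.* Let $\varphi(s)\in[0,H]$ be the supremum, over controllers, of the expected number of steps from $s$ up to and including the crash. Give $\varphi$ the value $0$ on an undefined state. For every $s$ and $a$,

$$\varphi(s)\ge1+\tfrac12\varphi(\delta(s,a,+1))+\tfrac12\varphi(\delta(s,a,-1)). \tag{3}$$

*Functions of a message.* A *message* is any tuple $\mathbf m=(m_1,\dots,m_n)$ of triples $m_j=(q_j,a_j,b_j)$. Let $\overline{\mathbf m}$ be obtained by negating every $b_j$. Define

$$\begin{aligned}
\varphi(\mathbf m)&=\varphi(q_1,\dots,q_n),\\
\psi(\mathbf m)&=\varphi(\delta_1(m_1),\dots,\delta_n(m_n)),\\
\rho(\mathbf m)&=\tfrac14\big(\psi(\overline{\mathbf m})-\psi(\mathbf m)\big),\\
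\alpha(\mathbf m)&=(H+1)\,[\text{the }a_j\text{ are not all equal}],\\
\beta(\mathbf m)&=(H+1)\,[\text{the }b_j\text{ are not all equal}].
\end{aligned}$$

Then $\rho(\overline{\mathbf m})=-\rho(\mathbf m)$, and every message satisfies

$$\varphi-\psi-2\rho+\alpha+\beta\ge1. \tag{4}$$

Indeed, the first three terms equal $\varphi(\mathbf m)-\frac12\psi(\mathbf m)-\frac12\psi(\overline{\mathbf m})$. This is always at least $-H$, and by (3) it is at least $1$ when $\alpha=\beta=0$.

*Two tables.* Consider the following matrices of functions of a message. Rows are indexed by $\kappa_1=0,1,2$ and columns by $\kappa_2=0,1,2$.

$$F^0=\begin{pmatrix}\psi&-\beta&\beta-\psi\\ \rho&0&-\rho\\ \rho-\varphi-\alpha&0&\varphi-\rho+\alpha\end{pmatrix},\qquad
G^0=\begin{pmatrix}-\varphi&0&\psi-\beta\\ \rho&0&\rho\\ \varphi-\rho&0&\beta-\psi-\rho\end{pmatrix}.$$

Every row of $F^0$ and every column of $G^0$ sums to zero.

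A phrase carries a message $\mathbf m$ in its blocks of $\Gamma_1$, and a message $\mathbf m'$ in its blocks of $\Gamma_2$. Call the phrase *aligned* if its first $n$ words all have the same keys $(\kappa_1,\kappa_2,\kappa_3)$. On an aligned phrase, the entries add up as follows.

| $(\kappa_1,\kappa_2)$ | $F^0_{\kappa_1\kappa_2}(\mathbf m)+G^0_{\kappa_1\kappa_2}(\mathbf m')$ | Reason |
|---|---|---|
| $(0,0)$ | $\psi(\mathbf m)-\varphi(\mathbf m')=0$ | the states of $\mathbf m'$ are the $\delta_j(m_j)$ |
| $(1,0)$ | $\rho(\mathbf m)+\rho(\mathbf m')=0$ | $\mathbf m'=\overline{\mathbf m}$ |
| $(2,0)$ | $-\alpha(\mathbf m)=0$ | $\mathbf m'=\mathbf m$, and $\kappa_3=2a_j$ for all $j$ |
| $(0,1)$ | $-\beta(\mathbf m)=0$ | $\kappa_3=b_j$ for all $j$ |
| $(2,2)$ | at least $1$ | $\mathbf m'=\mathbf m$, and (4) |
| the other four | $0$ | $\mathbf m'=\mathbf m$ |

We spread the surplus over all nine cells by setting

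$$F_{uv}=F^0_{uv}+[u=2]\big(\tfrac13-[v=2]\big),\qquad G_{uv}=G^0_{uv}+\tfrac19-\tfrac13[u=2].$$

The rows of $F$ and the columns of $G$ still sum to zero, and all entries have absolute value at most $5H$. The two corrections add up to $\frac19-[u=v=2]$. Hence every aligned phrase satisfies

$$F_{\kappa_1\kappa_2}(\mathbf m)+G_{\kappa_1\kappa_2}(\mathbf m')\ge\tfrac19. \tag{5}$$

*The strategy.* Let $\varepsilon=1/(90H)$. For an arbitrary phrase, let $\kappa_1,\kappa_2,\kappa_3$ be the keys of its first word. The guesser plays as follows.

1. He picks $i\in\{1,2,3\}$ uniformly, and opens $\Gamma_i$ with a uniformly random letter.
2. He opens a second group.
   - If $i=1$, he opens $\Gamma_2$, using $x_{2,c}$ with probability $\frac13-\varepsilon F_{\kappa_1c}(\mathbf m)$.
   - If $i=2$, he opens $\Gamma_1$, using $x_{1,c}$ with probability $\frac13-\varepsilon G_{c\kappa_2}(\mathbf m')$.
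   - If $i=3$, he opens $\Gamma_1$ with a uniformly random letter.
3. He now knows $a_1$, $b_1$ and two keys of the first word, so (1) gives the third key. He opens the remaining group with a letter that occurs in the first word.
4. He opens $\Gamma_4$ with a uniformly random letter.
5. He tries the letters of $\Gamma_5$ in uniformly random order.

The probabilities in step 2 depend only on what step 1 has uncovered. They sum to one, and each lies within $1/18$ of $1/3$.

On an aligned phrase, (5) bounds the expected number of failures in steps 1 and 2 by

$$\frac23-\frac\varepsilon3\big(F_{\kappa_1\kappa_2}(\mathbf m)+G_{\kappa_1\kappa_2}(\mathbf m')\big)\le\frac23-\frac{\varepsilon}{27}.$$

On any other phrase, one of $\Gamma_1,\Gamma_2,\Gamma_3$ has blocks with different keys, so no guess in that group fails. Step 1 then fails with probability at most $2/9$, and step 2 with probability at most $1/3+1/18$. The sum is $2/3-1/18$, which satisfies the same bound.

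Step 3 never fails, and step 4 fails with probability $1/3$. On every phrase, the number $X\le3$ of failures in steps 1 to 4 therefore has

$$\mathbb EX\le1-\frac{\varepsilon}{27}=1-\frac1{2430H}.$$

The number of failures in step 5 is independent of $X$ and uniform on $\{0,\dots,2d-1\}$. Equation (2) gives the result. ∎

Theorem 2 is now proved. It also limits how concisely good strategies can be described.

**Corollary 11.** *For $d$ and $\Sigma$ as in Theorem 2, suppose that on every phrase instance the setter has a strategy within $2^{-N-1}$ of optimal, given by a randomized circuit of size polynomial in $N$. Then PSPACE $=$ EXPTIME. The same holds for the guesser.*

*Proof.* In polynomial space, enumerate all circuits of that size and evaluate each exactly against a best response. For a guesser's circuit, minimize over secrets. For a setter's circuit, search the tree of guesses and replies depth first, counting the random strings that lead to each leaf. The best guarantee found is within $2^{-N-1}$ of the value, which decides the promise problem of Theorem 2(1). ∎

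## 5 Generalized Languages

Following [1], we can also play on the words of length $k$ in a formal language $L$. That paper obtains undecidability for Evil Hangman when $L$ is given by a Turing machine. Here we consider regular languages and let the length vary. In this setting the evil game is well behaved.

**Proposition 12.** *For a regular language $L$, the set of lengths $k$ such that the evil setter wins on $L\cap\Sigma^k$ is eventually periodic. It can be computed from an automaton for $L$.*

*Proof.* A winning strategy is a tuple of words $w_\pi\in L\cap\Sigma^k$, one for each ordering $\pi$ of $\Sigma$, with two properties. First, $w_\pi$ and $w_{\pi'}$ agree on the positions of every letter in the common prefix of $\pi$ and $\pi'$. Second, guessing in the order $\pi$ gives more than $d$ failures on $w_\pi$. A finite automaton that reads the $\sigma!$ words in parallel can check both properties. The lengths accepted by a finite automaton form an effectively computable, eventually periodic set. ∎

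For the honest game, we use the fact that Lemmas 9 and 10 place no bound on the size of an automaton.

Let $M$ be a one-tape alternating Turing machine with at most two moves per configuration. We run it on $t\ge2$ cells, initially blank except for marks on the two end cells, which it never passes. It idles forever after accepting. Say that $M$ *survives on $t$ cells* if the existential player can avoid rejection forever.

**Lemma 13.** *From $M$ one can compute a constant $c$ and a finite automaton for a language $L_M\subseteq\Sigma^*$ whose word lengths are exactly $k_t=2ct+13$ for $t\ge2$, such that*

$$\operatorname{val}(L_M\cap\Sigma^{k_t},d)\le\tfrac12\iff M\text{ survives on }t\text{ cells}.$$

*Proof.* For each $t$, define a system with a single automaton. Its state is a configuration on $t$ cells together with a phase bit.

- In phase $0$, a coin $+1$ leads to the initial configuration in phase $0$. A coin $-1$ keeps the configuration and leads to phase $1$.
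- In phase $1$, the machine makes one move and returns to phase $0$. Existential choices follow $a$, and universal choices follow $b$. The transition is undefined if the machine rejects or has no legal move.

Every set witnessing safety contains a state in phase $0$, and hence contains the initial state. Taking the coin $-1$ in every phase $0$ then shows that $M$ survives. Conversely, if $M$ survives, the configurations from which rejection can be avoided, taken in both phases, witness safety.

A system with $S$ global states that is not safe is $S2^S$-doomed. To see this, let $W_0$ contain all global states, and let $W_{i+1}$ contain those with a choice of $a$ for which both successors lie in $W_i$. The sequence decreases, and a nonempty limit would witness safety, so $W_S=\varnothing$. By induction, from a state outside $W_i$, every controller crashes within $i$ steps on some sequence of coins. Each period of $S$ steps thus contains a crash with probability at least $2^{-S}$.

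By Lemmas 9 and 10, the phrase instance of our system has value at most $1/2$ exactly when $M$ survives on $t$ cells.

It remains to write these phrases as a regular language. Represent a state by $t$ symbols of $c$ bits each, attaching the control state and the phase to the scanned cell. A triple takes $ct+2$ bits, with its signs first, so a phrase has $2ct+13$ letters. Interleave its first two blocks letter by letter. This fixed permutation of positions does not change the game.

Let $L_M$ consist of the resulting strings for all $t\ge2$. A finite automaton can remember the keys and signs, and then read the two states side by side. It checks that they are well formed and related as Definition 8 requires. This is possible because the second configuration must equal the first, be the initial one, or differ from the first by a local move. Finally, it checks the last five letters. ∎

Our first application fixes everything except the number of blanks.

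**Theorem 14.** *For fixed $d\ge2$ and $\sigma\ge2d+12$, there is a regular language $L$ for which the following problem is 2-EXPTIME-complete: given $k$ in binary with $L\cap\Sigma^k\neq\varnothing$, decide whether $\operatorname{val}(L\cap\Sigma^k,d)>1/2$.*

*Proof.* The upper bound follows from Section 2.3, since there are at most $\sigma^k$ secrets.

Alternating exponential space equals 2-EXPTIME [2]. By padding, some 2-EXPTIME-complete language $A\subseteq\{0,1\}^+$ is decided by an alternating machine that always halts and uses at most $2^{|w|}$ cells. Let $M$ count its $t$ cells, write $t$ in binary as $1w$, and run that machine on $w$. Then $M$ survives on $t$ cells if and only if $w\in A$. By Lemma 13, the map $w\mapsto k_t$ reduces the complement of $A$ to our problem for $L=L_M$. ∎

Our second application lets the setter choose the length.

**Theorem 15.** *For fixed $d\ge2$ and $\sigma\ge2d+12$, it is undecidable whether a given finite automaton accepts a language $L$ with $\operatorname{val}(L\cap\Sigma^k,d)>1/2$ for every length $k$ that occurs in $L$.*

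*Proof.* Given a deterministic Turing machine, let $M$ simulate it on the empty input while counting its steps on the tape. Let $M$ accept if the simulation halts, and reject if it runs out of cells. Then $M$ survives on some number of cells exactly when the given machine halts. Apply Lemma 13. ∎

## 6 Discussion

With 26 letters and six lives, our results compare the two games as follows. The evil column asks whether the setter can force a win, and the honest column asks whether she can hold the guesser to probability $1/2$.

| Input | Evil setter | Honest setter |
|---|---|---|
| Explicit dictionary, one word | P | P (by [10]) |
| Explicit dictionary, a phrase | P | EXPTIME-complete |
| Length in binary, for the language of Theorem 14 | P | 2-EXPTIME-complete |
| Regular language, setter chooses the length | decidable | undecidable |

The proofs explain the difference. An evil setter only needs to know which letters each word can be made to contain, and this is a bounded amount of information. An honest setter must control the joint distribution of all the words, because the guesser can exploit correlations between them.

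Only nine letters take part in the simulation. If the last two words of the phrase are dropped, the proofs of Lemmas 9 and 10 show that, over nine letters, it is EXPTIME-hard to decide whether the guesser can keep the expected number of failures below $2/3$ on every secret. We do not know the smallest alphabet for which this holds.

Our hard instances use artificial dictionaries with words of many different lengths, and their gaps shrink as the input grows. Two questions therefore remain open over a fixed alphabet. Is the game still hard when all the words of the phrase have the same length? Can its value be approximated in polynomial time within every constant additive error?

## References

1. J. Barbay and B. Subercaseaux. The computational complexity of Evil Hangman. *Fun with Algorithms*, LIPIcs 157, article 23, 2020. arXiv:2003.10000.
2. A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. Alternation. *Journal of the ACM* 28(1), 1981.
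3. U. Feige and J. Kilian. Making games short. *STOC*, 1997.
4. J. Feigenbaum, D. Koller and P. Shor. A game-theoretic classification of interactive complexity classes. *Structure in Complexity Theory*, 1995.
5. L. Fortnow, R. Impagliazzo, V. Kabanets and C. Umans. On the complexity of succinct zero-sum games. *Computational Complexity* 17, 2008.
6. S. Goldwasser, Y. T. Kalai and G. N. Rothblum. Delegating computation: interactive proofs for muggles. *Journal of the ACM* 62(4), 2015.
7. G. Gutoski and X. Wu. Parallel approximation of min-max problems. *Computational Complexity* 22, 2013. arXiv:1011.2787.
8. R. A. Hearn and E. D. Demaine. *Games, Puzzles, and Computation*. A K Peters, 2009.
9. T. Ito, H. Kobayashi and J. Watrous. Quantum interactive proofs with weak error bounds. *ITCS*, 2012. arXiv:1012.4427.
10. D. Koller and N. Megiddo. The complexity of two-person zero-sum games in extensive form. *Games and Economic Behavior* 4(4), 1992.
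11. D. Kozen. Lower bounds for natural proof systems. *FOCS*, 1977.
12. D. Lokshtanov and B. Subercaseaux. Wordle is NP-hard. *Fun with Algorithms*, 2022. arXiv:2203.16713.
13. C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM* 39(4), 1992.
14. A. S. Manne. Linear programming and sequential decisions. *Management Science* 6(3), 1960.
15. A. Shamir. IP = PSPACE. *Journal of the ACM* 39(4), 1992.
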